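# Sharp Bounds on the Identified Set of Present-Biased Discount Functions in Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many sophisticated quasi-hyperbolic discount functions can rationalize the same dynamic discrete choice data under exclusion restrictions. In a stationary model with $J$ states and two restrictions, a finite identified set has at most $(J-1)(J-2)/2$ elements, whereas the best earlier bound is $J^2$. With restrictions of rank $R\ge2$, it has at most $(J-R+1)(J-R)/2$ elements. We also give exact bounds for finite horizons and for geometric discounting. Explicit binary choice models attain the bounds, with all solutions admissible. With two restrictions, they are attained on open sets of data. In a standard model of loyalty to $L$ brands, the bound falls to $L$, however fine the price grid.

## 1 Introduction

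Dynamic choice data are silent about time preferences unless utility is restricted (Rust, 1994; Magnac and Thesmar, 2002). A natural restriction is that two states offer the same current utility, so that differences in behavior between them must reflect concern for the future. Abbring and Daljord (2020) showed that such an exclusion restriction confines a geometric discount factor to a discrete set. Abbring, Daljord, and Iskhakov (2020; henceforth ADI) turned to the sophisticated version of Fang and Wang's (2015) quasi-hyperbolic model, with present-bias factor $\beta$ and standard discount factor $\delta$. They wrote two exclusion restrictions as two polynomial equations, assumed that these have no common factor, and bounded the number of solutions by Bézout's theorem. They left open whether their bounds can be attained and how they fall when restrictions are added.

We answer both questions, first for a finite and then for an infinite horizon. The table gives the largest possible size of a finite identified set. The theorems state the ranges over which each maximum is attained.

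| Setting | Earlier bound | Exact maximum |
|---|---|---|
| Two restrictions, $n_a\le n_b$ periods before the end | $n_an_b$ | $n_a(n_b-1)$ (Theorem 1) |
| $R$ independent moment conditions without common factor, at most $n$ periods before the end | $n^2$ | $\binom{n+1}2+\binom{n-j}2-R+1$, with $j\approx\sqrt{2R}$ (Theorem 2) |
| Infinite horizon, $J$ states, two restrictions | $J^2$ | $\binom{J-1}2$ (Theorems 3 and 4) |
| Infinite horizon, restrictions of rank $R\ge 2$ | $J^2$ | $\binom{J-R+1}2$ (Theorems 3 and 4) |
| The same with $\beta=1$ and $R\ge1$ | $J-1$ | $J-R$ (Theorem 5) |

Except in the second row, we do not exclude common factors. If the identified set is infinite, the bounds apply to its isolated points.

Sharpness does not follow from counting complex roots. The solutions must be real and admissible, and the equations must come from transition and choice probabilities. With binary choice, the same choice probabilities fix the observed responses, the surpluses, and the agent's forecasts of her own behavior. We nevertheless attain every bound with two choices. Our infinite horizon construction makes the identified set correspond to the quadratic factors of a given polynomial.

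The earlier bounds in the first four rows come from ADI's Theorems 2 and 5. The one in the last row is due to Hao, Kasahara, and Shimotsu (2026), who improved ADI's bound of $J$ for geometric discounting. Mahajan, Michel, and Tarozzi (2025) and Tsubota (2026) give sufficient conditions for point identification of present bias with a finite horizon. Tsubota combines time-invariant utility with restrictions of rank $J-1$, which reveal relative continuation values up to scale. Our infinite horizon analysis uses the partial information on these values that restrictions of any rank provide.[^1]

[^1]: The algebra also has precedents. Borcea, Shapiro, and Shapiro (2007) count the points at which a rectangular matrix pencil in general position loses rank. Lemma 2 adapts their count to degenerate pencils and a real domain with a boundary. The upper bound in Theorem 2 uses a classical argument on Hilbert functions of points in the plane (see Davis, 1986, and Eisenbud, Green, and Harris, 1993). The recursion in Theorem 4 is that of Bairstow's (1920) method for extracting quadratic factors.

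## 2 Model

We use ADI's model and start with its finite horizon version.

### 2.1 Primitives

In each period $t=1,\dots,T$, an agent observes a state $x$, from a set of $J$ states, and makes a choice $k\in\{1,\dots,K\}$. She receives utility $u_{k,t}(x)+\epsilon_{k,t}$, with $u_{K,t}=0$. The shocks are independent of each other and of the state, and have mean zero type 1 extreme value distributions. The next state is drawn from row $\mathbf Q_k(x)$ of a stochastic matrix $\mathbf Q_k$. Utility $\tau\geq1$ periods ahead gets weight $\beta\delta^\tau$, with $\beta\in(0,1]$ and $\delta\ge0$.

### 2.2 Choices

The agent is sophisticated: she correctly predicts her future choices. Stack functions of the state in vectors and let $\mathbf v_{T+1}=\mathbf 0$. Her choice $d_t$ maximizes $w_{k,t}(x)+\epsilon_{k,t}$, where

$$
\mathbf w_{k,t}=\mathbf u_{k,t}+\beta\delta\mathbf Q_k\mathbf v_{t+1},\qquad
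v_t(x)=\mathbb E\left[u_{d_t,t}(x)+\epsilon_{d_t,t}+\delta\mathbf Q_{d_t}(x)\mathbf v_{t+1}\right].
$$

We write $s_{k,t}(x)>0$ for the resulting choice probabilities.

## 3 Identification

The data are the transition and choice probabilities. The identified set $\mathcal I$ contains all $(\beta,\delta)$ for which some utilities satisfy the exclusion restrictions and generate the data.

### 3.1 Moment conditions

Let $\gamma=\beta\delta$ and $\eta=(1-\beta)\delta$. Define $\mathbf m_t=-\ln\mathbf s_{K,t}$, and let $\overline{\mathbf Q}_t$ have rows $\sum_ks_{k,t}(x)\mathbf Q_k(x)$. The log choice odds equal the value contrasts (Hotz and Miller, 1993), and the expected maximum of $w_{k,t}+\epsilon_{k,t}$ is $w_{K,t}+m_t$. Hence

$$
\mathbf v_t=\mathbf m_t+(\gamma\mathbf Q_K+\eta\overline{\mathbf Q}_t)\mathbf v_{t+1},\tag{1}
$$

$$
\mathbf u_{k,t}=\ln\mathbf s_{k,t}-\ln\mathbf s_{K,t}-\gamma(\mathbf Q_k-\mathbf Q_K)\mathbf v_{t+1}.\tag{2}
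$$

Conversely, for any data and any $(\beta,\delta)$, these equations define the unique utilities that generate the data (ADI, Theorem 1 and Section 3.2).

Exclusion restriction $r$ requires that $u_{k,t_r}(x)=u_{k,t_r}(x')$ for a given choice $k\neq K$, date $t_r<T$, and pair of states. By (1) and (2), it is equivalent to

$$
f_r(\gamma,\eta)\equiv c_r+\gamma F_r(\gamma,\eta)=0,\qquad \deg F_r\le n_r-1,\qquad n_r\equiv T-t_r.\tag{3}
$$

Here $f_r$ is the implied utility difference. The constant $c_r$ and the polynomial $F_r$ depend on the data only.

Points with $\delta=0$ belong to $\mathcal I$ if and only if all $c_r$ vanish. In that case they belong to it for every $\beta$, so they are never isolated. The rest of the parameter space is diffeomorphic to $\{\gamma>0,\eta\ge0\}$, and we count points in these coordinates.

Our constructions share some conventions. We take $K=2$. This covers all $K\geq 2$, because splitting choice 1 into $K-1$ equally likely copies with the same transitions leaves $\mathbf m_t$, $\overline{\mathbf Q}_t$, and the moment conditions unchanged. We write $\mathbf o$ for the uniform distribution on the states and $\mathbf e_x$ for the unit row vector of state $x$. We set $\rho=1/(2J)$ and let $\lambda>0$ be small. Unspecified transition rows equal $\mathbf o$, and unspecified log odds of choice 1 are zero.

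### 3.2 Exclusion restrictions

Bézout's theorem overcounts because every $f_r$ is constant on the line $\gamma=0$.

**Example 1.** Let $T=3$ and impose two restrictions in period 1, with $c_a\ne0$. The polynomials $f_a$ and $f_b$ are quadratic, which suggests four solutions. However, $(c_af_b-c_bf_a)/\gamma$ is affine. The solutions are therefore the intersections of a line and a conic. If there are finitely many, there are at most two.

A common factor adds a curve of solutions, whose admissible part may itself contain isolated points. The following lemma, proved in the Appendix, limits their number.

**Lemma 1.** Let $h$ be a nonzero real polynomial in $(\gamma,\eta)$ of degree at most $e$, and let $U$ be relatively open in the half-plane $\eta\ge0$. Then $\{h=0\}\cap U$ has at most $\binom e2$ isolated points.

Discard any restrictions with $f_r\equiv0$, and suppose that at least one remains. Let $a$ index the latest and $b$ the earliest remaining restriction, so that $n_a\le n_b$.

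**Theorem 1 (Identified set).**

(i) The identified set has at most $n_a(n_b-1)$ isolated points. In particular, if it is finite, it has at most $n_a(n_b-1)$ elements.

(ii) Let $J\ge3$, $K\ge2$, $1\le n_a\le n_b<T$, and $n_b\ge2$. Let $O\subset(0,1)\times(0,\infty)$ be open and nonempty. There are two restrictions, at dates $T-n_a$ and $T-n_b$, and a nonempty open set of data on which $\mathcal I$ consists of exactly $n_a(n_b-1)$ points, all in $O$.

*Proof.* (i) If $c_a\ne0$, set

$$
f=f_a,\qquad g_r=(c_af_r-c_rf_a)/\gamma,\qquad (d_1,d_2)=(n_a,n_b-1).
$$

If $c_a=0$, set $f=f_a/\gamma$, $g_r=f_r$, and $(d_1,d_2)=(n_a-1,n_b)$. In both cases, for $\gamma>0$ the moment conditions are equivalent to $f=0$ and $g_r=0$ for all $r$. Moreover, $f\not\equiv0$, $\deg f\le d_1\le d_2+1$, $\deg g_r\le d_2$, and $d_1d_2\le n_a(n_b-1)$.

If all $g_r$ vanish identically, Lemma 1 gives at most $\binom{d_1}2\le d_1d_2/2$ isolated points. Otherwise, let $h$ be the greatest common divisor of $f$ and all $g_r$. It has degree $e\le\min\{d_1,d_2\}$. A generic linear combination of the $g_r/h$ is coprime to $f/h$. By Bézout's theorem, at most $(d_1-e)(d_2-e)$ solutions lie off the curve $h=0$. An isolated solution on that curve is an isolated point of its admissible part. So the number of isolated solutions is at most

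$$
(d_1-e)(d_2-e)+\binom e2\le d_1d_2-e^2+\binom e2\le d_1d_2 .
$$

These inequalities also show that a positive bound can be attained only if $e=0$, in which case there are finitely many solutions.

(ii) Label the states $0,\dots,J-1$ and set

$$
\mathbf Q_1(1)=\mathbf o-\rho(\mathbf e_1-\mathbf e_0),\quad
\mathbf Q_2(1)=\mathbf o+\rho(\mathbf e_1-\mathbf e_0),\quad
\mathbf Q_1(2)=\mathbf o+\rho(\mathbf e_2-\mathbf e_0).
$$

Give state $i\in\{1,2\}$ log odds $\lambda\ell_{i,t}$ in period $t$, and let $\xi_{i,t}=v_t(i)-v_t(0)$. Then $m_t(i)-m_t(0)=\lambda\ell_{i,t}/2+O(\lambda^2)$ and $s_{1,t}(i)=1/2+O(\lambda)$. By (1),

$$
\xi_{1,t}=\tfrac12\lambda\ell_{1,t}+\rho\gamma\,\xi_{1,t+1}+O(\lambda^2),\qquad
\xi_{2,t}=\tfrac12\lambda\ell_{2,t}+\tfrac12\rho\eta\,\xi_{2,t+1}+O(\lambda^2),
$$

where the remainders are polynomials with $O(\lambda^2)$ coefficients. Impose $u_{1,t_a}(1)=u_{1,t_a}(0)$ and $u_{1,t_b}(2)=u_{1,t_b}(0)$. As $\lambda\to0$, (2) gives

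$$
\frac{f_a}\lambda\to\sum_{i=0}^{n_a}\ell_{1,t_a+i}(\rho\gamma)^i,\qquad
\frac{f_b}\lambda\to\ell_{2,t_b}-\frac{\rho\gamma}2\sum_{i=0}^{n_b-1}\ell_{2,t_b+1+i}\left(\frac{\rho\eta}2\right)^i .
$$

Take a grid of distinct points $(\gamma_i,\eta_l)$, with $1\le i\le n_a$ and $1\le l\le n_b-1$, in the image of $O$. Choose the $\ell_{i,t}$ so that the two limits are $\prod_i(\gamma-\gamma_i)$ and $\gamma\prod_l(\eta-\eta_l)$. Their Jacobian is nonsingular at each grid point. By the implicit function theorem, all these solutions persist for small $\lambda$, and then for all nearby data. The bound in (i) is attained, so there are no other solutions with $\gamma>0$. There are none with $\delta=0$, because $c_a\ne0$. ∎

Thus two restrictions guarantee that a finite, nonempty identified set is a singleton only if $(n_a,n_b)=(1,2)$. This is the timing in ADI's three-period example.

### 3.3 Many exclusion restrictions

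An excluded variable usually supplies more than two restrictions. The worst case falls only slowly with their number.

**Theorem 2 (Many restrictions).** Suppose that $n_r\le n$ for all $r$, with $n\ge2$. Suppose also that the $f_r$ have no common factor and span a space of dimension $R\ge2$. Let $j$ be the smallest positive integer with $\binom{j+1}2\ge R-1$. Then

$$
|\mathcal I|\le\binom{n+1}2+\binom{n-j}2-R+1.\tag{4}
$$

For every $K\geq2$ and every possible dimension $2\le R\le\binom{n+1}2+1$, equality holds for some data with $\binom{n+1}2+R+1$ states.

*Proof.* Because $\gamma$ is not a common factor, some $c_r$ is nonzero. So $\mathcal I$ corresponds to a finite set $Z$ of points with $\gamma>0$. View $Z$ in the complex projective plane, and let $I_d$ be the space of forms of degree $d$ that vanish on it. The linear combinations of the $f_r$ with zero constant term are divisible by $\gamma$, so $\dim I_{n-1}\ge R-1$.

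The forms in $I_n$ have finitely many common zeros, because the $f_r$ have no common factor. Choose coordinates $(y_0,y_1,y_2)$ such that the line $y_0=0$ misses these zeros. Let $V_d$ be the restriction of $I_d$ to this line, and $\omega_d$ its dimension. The kernel of the restriction is $y_0I_{d-1}$, so $\dim I_d=\omega_0+\dots+\omega_d$. For large $d$, $I_d$ has codimension $|Z|$ among all forms of degree $d$. Hence

$$
|Z|=\sum_{d\ge0}(d+1-\omega_d).\tag{5}
$$

The terms with $d\le n-1$ add up to at most $\binom{n+1}2-(R-1)$.

Next, $V_{d+1}\supseteq y_1V_d+y_2V_d$. By Lemma 3 in the Appendix, $\omega_{d+1}\ge\omega_d+1$ whenever $\omega_d>0$. So $R-1\le\dim I_{n-1}\le\binom{\omega_{n-1}+1}2$, which gives $\omega_{n-1}\ge j$. If $d\ge n-1$ and $\omega_d<d+1$, then even $\omega_{d+1}\ge\omega_d+2$. Otherwise, Lemma 3 would give the forms in $V_{d+1}$ a common zero, contrary to our choice of line. The terms in (5) therefore fall strictly, from at most $n-j$ at $d=n-1$, until they reach zero. Those with $d\ge n$ add up to at most $\binom{n-j}2$. This proves (4).

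For sharpness, let $\nu=\binom{j+1}2-R+1$, so that $0\le\nu<j\le n$. The right hand side of (4) equals $n(n-j)+\nu$. Take distinct positive $\gamma_1,\dots,\gamma_n$ and distinct positive $\eta_0,\dots,\eta_{n-j}$. The polynomials of degree at most $j-1$ that vanish at $(\gamma_1,\eta_0),\dots,(\gamma_\nu,\eta_0)$ form a space of dimension $R-1$ and have no other common zeros. With $g_2,\dots,g_R$ a basis of this space, set

$$
f_1=\prod_{i=1}^n(\gamma-\gamma_i),\qquad f_r=\gamma\,g_r\prod_{l=1}^{n-j}(\eta-\eta_l),\quad r=2,\dots,R.
$$

These polynomials have the form (3) and are linearly independent. They have exactly $n(n-j)+\nu$ common complex zeros, all admissible.

To generate them from data, take a state $0$, states $x_1,\dots,x_R$, and a state $(i,l)$ for each pair of nonnegative integers with $i+l\le n-1$. In all periods, give choice 2 probability $1/4$ in state $(0,0)$, and give state $x_r$ log odds $\lambda f_r(0,0)$. Set

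$$
\mathbf Q_k(i,l)=\mathbf o+(-1)^k\rho(\mathbf e_{(i-1,l)}-\mathbf e_0)\ \ (i\ge1),\qquad
\mathbf Q_1(0,l)=\mathbf o+\rho(\mathbf e_{(0,l-1)}-\mathbf e_0)\ \ (l\ge1).
$$

By (1) and induction,

$$
v_\tau(i,l)-v_\tau(0)=(\ln2)(\rho\gamma)^i(\rho\eta/2)^l\qquad\text{whenever } i+l\le T-\tau.
$$

At $\tau=T-n+1$, these differences span all polynomials of degree at most $n-1$. We can therefore choose $\mathbf Q_1(x_r)-\mathbf o$ as a combination of the $\mathbf e_{(i,l)}-\mathbf e_0$, with $O(\lambda)$ coefficients, such that (2) gives $u_{1,T-n}(x_r)-u_{1,T-n}(0)=\lambda f_r$. For small $\lambda$, all transition probabilities are positive. ∎

The right hand side of (4) is at most one if and only if $R\ge\binom{n+1}2$. So the number of independent moment conditions needed to guarantee point identification is quadratic in the horizon.

## 4 Extension to an infinite horizon

### 4.1 Model

Now let utility be time invariant, the horizon infinite, and $\delta\in[0,1)$. The agent's strategy is stationary and is a best response to its own future use. Equations (1) and (2) hold without time subscripts, and again define the unique utilities that generate the data (ADI, Theorem 4). The matrix

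$$
\mathbf A(\gamma,\eta)=\mathbf I-\gamma\mathbf Q_K-\eta\overline{\mathbf Q}
$$

is invertible because $\gamma+\eta=\delta<1$. We have $\mathbf v=\mathbf A^{-1}\mathbf m$.

### 4.2 Identification

Stack the exclusion restrictions as $\gamma\mathbf D\mathbf v=\mathbf c$. Restriction $u_k(x)=u_k(x')$ contributes the row

$$
\mathbf Q_k(x)-\mathbf Q_K(x)-\mathbf Q_k(x')+\mathbf Q_K(x')
$$

to $\mathbf D$, and the corresponding difference in log odds to $\mathbf c$. We call $R=\operatorname{rank}\mathbf D$ the *rank* of the restrictions. It is known from the data and is at most $J-1$.

Call a subspace $\mathcal N$ of $\mathbb R^J$ *irrelevant* if it is invariant under $\mathbf Q_K$ and annihilated by every $\mathbf Q_k-\mathbf Q_K$. Such a subspace lies in $\ker\mathbf D$ and is invariant under $\overline{\mathbf Q}$. The constant vectors form an irrelevant subspace. So do the functions of a state variable that evolves exogenously. Fix an irrelevant $\mathcal N$ that contains the constants, and let

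$$
q=\dim\ker\mathbf D-\dim\mathcal N\le J-R-1 .
$$

This is the number of directions in which the restrictions leave the continuation values free, apart from those in $\mathcal N$. Instead of inverting $\mathbf A$, we keep these $q$ directions as unknowns. The resulting equations are affine in $(\gamma,\eta)$, so the following lemma applies. Its proof is in the Appendix.

**Lemma 2.** Let $\mathbf M(\gamma,\eta)$ be a real matrix with $p\geq 1$ columns and affine entries. Let $U$ be as in Lemma 1, and let $Z$ be the set of points of $U$ at which $\operatorname{rank}\mathbf M<p$. Then $Z$ has at most $\binom{p+1}2$ isolated points, and it is finite if it has that many. If $\mathbf M$ has at most $p$ rows, $Z$ has at most $\binom p2$ isolated points.

**Theorem 3 (Identified set).** For any data and any exclusion restrictions, the identified set has at most

$$
\binom{q+2}2\le\binom{J-R+1}2
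$$

isolated points. Whatever the rank $R$, it has at most $\binom{J-1}2$ isolated points.

*Proof.* With $\mathbf y=\gamma\mathbf v$, a point belongs to $\mathcal I$ if and only if

$$
\mathbf A\mathbf y=\gamma\mathbf m\quad\text{and}\quad\mathbf D\mathbf y=\mathbf c\tag{6}
$$

have a common solution. If the second equation has no solution, $\mathcal I$ is empty. Otherwise, let $\mathbf y_0$ solve it. Let the $q$ columns of $\mathbf W$ extend a basis of $\mathcal N$ to one of $\ker\mathbf D$. Let $\mathbf P$ be a matrix with $J-\dim\mathcal N$ rows and kernel $\mathcal N$.

The invertible matrix $\mathbf A$ maps $\mathcal N$ into itself, and hence onto itself. So (6) is solvable if and only if

$$
\mathbf P\left[\mathbf A(\mathbf y_0+\mathbf W\boldsymbol\zeta)-\gamma\mathbf m\right]=\mathbf 0\quad\text{for some }\boldsymbol\zeta\in\mathbb R^q.\tag{7}
$$

For the same reason, $\mathbf P\mathbf A\mathbf W\boldsymbol\zeta=\mathbf 0$ implies $\mathbf W\boldsymbol\zeta\in\mathcal N$, and thus $\boldsymbol\zeta=\mathbf 0$. Therefore (7) holds if and only if

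$$
\mathbf M(\gamma,\eta)=\begin{bmatrix}\mathbf P\mathbf A\mathbf W&\mathbf P(\mathbf A\mathbf y_0-\gamma\mathbf m)\end{bmatrix}\tag{8}
$$

has rank less than $q+1$. Points with $\delta=0$ are again not isolated. Lemma 2, with $p=q+1$ and $U=\{\gamma>0,\ \eta\ge0,\ \gamma+\eta<1\}$, gives the first claim.

The second claim follows from the first if $R\ge2$. If $R\le1$, take $\mathcal N$ to be the constants, so that $\mathbf M$ has $J-1$ rows and $J-R$ columns. For $R=1$, use the last part of Lemma 2. For $R=0$, the rank condition holds everywhere and no point is isolated. ∎

The proof uses only the form of (6), so it covers any linear restrictions on $\mathbf u_1,\dots,\mathbf u_{K-1}$. For example, suppose that utility is linear in $d$ unknown parameters and that only constants are annihilated by all $\mathbf Q_k-\mathbf Q_K$. Then $q\le d$, and the bound is $\binom{d+2}2$ for any number of states.

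### 4.3 Sharpness

At rank $R=J-1$, Theorem 3 says that a finite, nonempty identified set is a singleton. At every lower rank $R\ge2$, its bound is at least three and is attained.

**Theorem 4 (Sharpness).** Let $K\ge2$, $2\le R\le J-2$, and $N=J-R+1$. Take any $\beta^*,\delta^*\in(0,1]$ and distinct $\alpha_1,\dots,\alpha_N\in(0,1)$. There are data with positive transition probabilities, and $R$ exclusion restrictions of rank $R$, such that $\mathcal I$ consists of the $\binom N2$ distinct points

$$
(\beta,\delta)=\left(\frac{\beta^*\alpha_i\alpha_j}{\alpha_i+\alpha_j-\alpha_i\alpha_j},\ \delta^*(\alpha_i+\alpha_j-\alpha_i\alpha_j)\right),\qquad i<j.\tag{9}
$$

If $R=2$, the identified set has exactly $\binom{J-1}2$ elements for all data in a neighborhood of these data.

*Proof. Step 1: the target equations.* Let $\gamma^*=\beta^*\delta^*$, $\pi=\gamma/\gamma^*$, and $\sigma=\pi+\delta/\delta^*$. Write $\Phi(z)=\prod_i(1-\alpha_iz)=\sum_ja_jz^j$. Define polynomials $b_j$ in $(\gamma,\delta)$ by

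$$
\frac{\Phi(z)}{1-\sigma z+\pi z^2}=\sum_{j\ge0}b_jz^j,\qquad\text{that is,}\qquad b_j=a_j+\sigma b_{j-1}-\pi b_{j-2},\tag{10}
$$

with $b_{-1}=b_{-2}=0$. Consider the $R$ equations

$$
\pi b_{N-2}=a_N,\qquad b_{N-1}=\dots=b_{J-2}=0.\tag{11}
$$

Because $a_N\ne0$, they imply $\pi\ne0$. They also imply $b_{N-1}=b_N=0$, so that all later $b_j$ vanish and $1-\sigma z+\pi z^2$ divides $\Phi$. Conversely, any quadratic divisor of this form satisfies (11). The solutions of (11) are thus $(\sigma,\pi)=(\alpha_i+\alpha_j,\alpha_i\alpha_j)$, $i<j$. These are the points in (9). They are distinct and lie in $(0,1)^2$.

*Step 2: a rescaled basis.* The polynomial $b_j$ has degree $j$. Let $\mathcal P_j$ be the span of $b_0,\dots,b_j$. For $1\le j\le J-2$, define

$$
\chi_j=-\beta^*\lambda^{j-N+1}\sum_{i<j}b_i,\qquad g_j=\lambda^{j-N+1}b_{j-1},\qquad\psi_j=\delta\chi_j-\gamma g_j,
$$

and let $\psi_0=\lambda^{1-N}$. Summing the recursion in (10) gives

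$$
\psi_j=-\gamma^*\lambda^{j-N+1}\sum_{i\le j}(b_i-a_i),\qquad j\ge1.
$$

Hence $\psi_0,\dots,\psi_i$ is a basis of $\mathcal P_i$, and each $\psi_j$ is a fixed polynomial times $\lambda^{j-N+1}$.

Call an element of $\mathcal P_{J-2}$ *small* if its coordinates in the basis $(\psi_j)$ are $O(\lambda)$. A fixed element of $\mathcal P_i$ times $\lambda^l$ is small if $l\ge i-N+2$. So all $\chi_j$, all $g_j$, and fixed constants are small. So are

$$
G=\frac{\ln2}{\gamma^*a_N}\,b_{N-2}\qquad\text{and}\qquad E=\lambda^{R-1}b_{J-2}.
$$

The first equation in (11) reads $\gamma G=\ln2$.

*Step 3: the data.* Label the states $0,\dots,J-2$ and $*$. Because $N\ge3$, the states $0$, $N-2$, and $N-1$ are distinct. Let choice 1 have probability

$$
s(0)=1-\tfrac12\exp(-\lambda^{1-N}),\qquad s(N-2)=\tfrac23,\qquad s(N-1)=\tfrac13,
$$

and $s(x)=1/2$ in all other states. Put $\theta=\ln2/(3\gamma^*a_N)$, so that $\theta g_{N-1}=G/3$. Define the small polynomials

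$$
(X_x,Y_x)=\begin{cases}(0,0)&\text{if }x\in\{0,*\},\\ \theta(\chi_{N-1},g_{N-1})-(\chi_{N-2},g_{N-2})&\text{if }x=N-1,\\ (\chi_x,g_x)&\text{otherwise,}\end{cases}
$$

$$
\Delta_*=6Y_{N-2}-4G-4E,\qquad\Delta_x=\frac{Y_x+\Delta_*/2}{s(x)}.
$$

The intended values, relative to state $*$, are

$$
\phi_x=m(x)-m(*)+\delta X_x-\gamma Y_x .
$$

We have $\phi_*=0$ and $\phi_0=\psi_0$. Up to fixed constants, $\phi_{N-1}=\theta\psi_{N-1}-\psi_{N-2}$, and $\phi_j=\psi_j$ for all other $j$. The coordinates of $\phi_0,\dots,\phi_{J-2}$ in the basis $(\psi_j)$ therefore converge to an invertible triangular matrix as $\lambda\to0$. For small $\lambda$, the $\phi_j$ are a basis, and each small $H$ equals $\sum_jh_j\phi_j$ with all $h_j=O(\lambda)$.

Let $[H]$ be the row vector $\sum_jh_j(\mathbf e_j-\mathbf e_*)$. Its entries are $O(\lambda)$ and add up to zero, and $[H]\boldsymbol\phi=H$. For small $\lambda$, the rows

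$$
\mathbf Q_1(x)=\mathbf o+[X_x]+(1-s(x))[\Delta_x],\qquad\mathbf Q_2(x)=\mathbf o+[X_x]-s(x)[\Delta_x]
$$

are thus positive probability vectors. They do not depend on $(\gamma,\delta)$.

*Step 4: the identified set.* These data give $\overline{\mathbf Q}(x)=\mathbf o+[X_x]$. So, at every admissible $(\gamma,\delta)$,

$$
\begin{aligned}
(\mathbf A\boldsymbol\phi)(x)&=\phi_x-\delta\,\mathbf o\boldsymbol\phi-\delta X_x+\gamma s(x)\Delta_x\\
&=m(x)-m(*)-\delta\,\mathbf o\boldsymbol\phi+\gamma\Delta_*/2 .
\end{aligned}
$$

This differs from $m(x)$ by a term that is the same in all states. Because $\mathbf A\mathbf 1=(1-\delta)\mathbf 1$, the vector $\mathbf v-\boldsymbol\phi$ is constant across states. By (2),

$$
u_1(x)=\ln\frac{s(x)}{1-s(x)}-\gamma\Delta_x.
$$

The definitions give

$$
\begin{aligned}
\Delta_{N-2}-\Delta_*&=\tfrac32Y_{N-2}-\tfrac14\Delta_*=G+E,\\
\Delta_{N-1}-\Delta_*&=3Y_{N-1}+\tfrac12\Delta_*=-G-2E,\\
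\Delta_j-\Delta_*&=2g_j,\qquad N\le j\le J-2.
\end{aligned}\tag{12}
$$

Impose the $R$ restrictions $u_1(j)=u_1(*)$ for $j=N-2,\dots,J-2$. They read

$$
\ln2-\gamma(G+E)=0,\qquad-\ln2+\gamma(G+2E)=0,\qquad\gamma g_j=0\quad(N\le j\le J-2).
$$

The first two are equivalent to $\gamma G=\ln2$ and $b_{J-2}=0$. The others then require $b_{N-1}=\dots=b_{J-3}=0$. Together, they are (11). The entries of $\mathbf D\boldsymbol\phi$ are the polynomials in (12), which are linearly independent. So $\mathbf D$ has rank $R$.

*Step 5: robustness.* Let $R=2$. We have

$$
\ln2-\gamma G=\frac{\ln2}{a_N}(b_N-\sigma b_{N-1})\qquad\text{and}\qquad\gamma E=\gamma\lambda b_{N-1}.
$$

So the two moment functions equal a matrix, invertible for $\gamma>0$, times $(b_{N-1},b_N)'$. Write $\Phi(z)/(1-\sigma z+\pi z^2)^2=\sum_j\tilde b_jz^j$. Then $\partial b_j/\partial\sigma=\tilde b_{j-1}$ and $\partial b_j/\partial\pi=-\tilde b_{j-2}$.

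Take a solution, built from two distinct roots $\alpha$ and $\alpha'$. There, the generating function of the $\tilde b_j$ is a polynomial of degree $N-2$, nonzero at $1/\alpha$ and $1/\alpha'$, divided by $(1-\alpha z)(1-\alpha'z)$. Partial fractions give $\tilde b_j=C\alpha^j+C'\alpha'^j$ for $j\ge N-3$, with $CC'\ne0$. The Jacobian determinant of $(b_{N-1},b_N)$ is

$$
\tilde b_{N-3}\tilde b_{N-1}-\tilde b_{N-2}^2=CC'(\alpha\alpha')^{N-3}(\alpha-\alpha')^2\ne0.
$$

By the implicit function theorem, all $\binom{J-1}2$ solutions persist as isolated points for nearby data. These data still have $R=2$ and $\mathbf c\ne\mathbf 0$. The bound in Lemma 2 is attained, so $\mathcal I$ is finite and has no other points. ∎

**Example 2.** Take four states, two restrictions, $\beta^*=\delta^*=1$, and $(\alpha_1,\alpha_2,\alpha_3)=(0.7,0.8,0.9)$. Then the data are rationalized by exactly three discount functions:

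$$
(\beta,\delta)=(28/47,\,0.94),\quad(63/97,\,0.97),\quad(36/49,\,0.98).
$$

All three are economically plausible, and small changes in the data eliminate none of them.

The matrix (8) also settles the case of geometric discounting.

**Theorem 5 (Geometric special case).** Suppose that $\beta=1$ is known. The identified set for $\delta$ either equals $[0,1)$ or has at most $q+1\le J-R$ elements. If $K\geq2$ and $1\le R\le J-2$, every set of $J-R$ points in $(0,1)$ is the identified set for some data and restrictions of rank $R$.

*Proof.* By the proof of Theorem 3, the identified set is empty or consists of the common roots in $[0,1)$ of the minors of order $q+1$ of $\mathbf M(\delta,0)$. These have degree at most $q+1$, which gives the first claim.

For the second, let $f$ have degree $J-R$ and the prescribed roots. Use states $0,\dots,J-2$ and $*$. Give choice 2 probability $1/4$ in state $0$, and give state $J-2$ log odds $\lambda f(0)$. Set $\mathbf Q_2(j)=\mathbf o+\rho(\mathbf e_{j-1}-\mathbf e_*)$ for $j\ge1$. Then

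$$
v(j)-v(*)=(\ln2)(\rho\delta)^j,
$$

plus an $O(\lambda)$ constant if $j=J-2$. These differences do not depend on $\mathbf Q_1$, and they span the polynomials of degree at most $J-2$. For $r=0,\dots,R-1$, we can therefore choose $\mathbf Q_1(J-2-r)$ within $O(\lambda)$ of $\mathbf Q_2(J-2-r)$ such that

$$
u_1(J-2-r)-u_1(*)=\lambda\delta^rf(\delta).
$$

Restrict these $R$ differences to zero. The identified set is the set of roots of $f$. The entries of $\mathbf D\mathbf v$ are nonzero polynomials of distinct degrees, so $\mathbf D$ has rank $R$. ∎

## 5 Application to brand loyalty

Applications often restrict the transitions under the reference choice. This can make the bound linear in $q$.

**Theorem 6 (Structured transitions).** In the infinite horizon model, suppose that $\mathbf Q_K-\kappa\mathbf I$ maps $\ker\mathbf D$ into $\mathcal N$, for $\kappa=0$ or $\kappa=1$. Then the identified set has at most $q+1$ isolated points.

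*Proof.* Change coordinates to $(\tau,\mu)=(\gamma,\eta)/(1-\kappa\gamma)$. The admissible set with $\delta>0$ remains relatively open in the half-plane $\mu\ge0$. We have

$$
\frac{\mathbf A}{1-\kappa\gamma}=\mathbf I-\mu\overline{\mathbf Q}-\tau(\mathbf Q_K-\kappa\mathbf I)\qquad\text{and}\qquad\mathbf P(\mathbf Q_K-\kappa\mathbf I)\mathbf W=\mathbf 0.
$$

So (7) becomes

$$
\mathbf P(\mathbf I-\mu\overline{\mathbf Q})\mathbf W\boldsymbol\zeta-\tau\,\mathbf P\left[(\mathbf Q_K-\kappa\mathbf I)\mathbf y_0+\mathbf m\right]=-\mathbf P(\mathbf I-\mu\overline{\mathbf Q})\mathbf y_0 .
$$

For given $\mu$, this system is linear in $(\boldsymbol\zeta,\tau)$. Let $(\tau_0,\mu_0)$ be an isolated point of the identified set. The $q$ columns that multiply $\boldsymbol\zeta$ are independent at $\mu_0$. If the column that multiplies $\tau$ depended on them, every $\tau$ would give a solution. So the coefficient matrix has full column rank at $\mu_0$, and $\mu_0$ determines $\tau_0$.

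If the augmented matrix had rank at most $q+1$ for all $\mu$, the solution would extend continuously to nearby $\mu$ and would not be isolated. So the augmented matrix has a minor of order $q+2$ that is not identically zero. Because one column is constant, this minor has degree at most $q+1$ in $\mu$. It vanishes at every isolated point. ∎

The case $\kappa=0$ covers a renewal action, for which all rows of $\mathbf Q_K$ are equal. The case $\kappa=1$ covers ADI's model of the demand for margarine.

In that model there are $L$ brands and an outside good $K=L+1$. The state $(\mathbf p,l)$ consists of a price vector and the last brand bought. Prices follow an exogenous Markov chain with transition matrix $\boldsymbol\Pi$. Choosing the outside good leaves $l$ unchanged. The exclusion restrictions say that $u_k(\mathbf p,l)$ depends on $\mathbf p$ only through $p_k$. Call the price support *linked* if, for all brands $k\ne l$, any two price vectors are joined by a sequence in the support whose consecutive terms share $p_k$ or $p_l$. Every product grid is linked.

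**Corollary 1 (Brand loyalty).** If the price support is linked, the identified set has at most $L$ isolated points.

*Proof.* Write $\mathbf y_l=y(\cdot,l)$. For each brand $k$,

$$
[(\mathbf Q_k-\mathbf Q_K)\mathbf y](\cdot,l)=\boldsymbol\Pi(\mathbf y_k-\mathbf y_l),\qquad[\mathbf Q_K\mathbf y](\cdot,l)=\boldsymbol\Pi\mathbf y_l .
$$

So $\mathcal N=\{\mathbf y:\boldsymbol\Pi\mathbf y_1=\dots=\boldsymbol\Pi\mathbf y_L\}$ is irrelevant. If $\mathbf y\in\ker\mathbf D$, then $\boldsymbol\Pi(\mathbf y_k-\mathbf y_l)$ depends only on $p_k$. Exchanging $k$ and $l$ shows that it also depends only on $p_l$. Because the support is linked, it is constant.

Hence $\ker\mathbf D$ is the sum of $\mathcal N$ and the functions of $l$ alone, so $q\le L-1$. The matrix $\mathbf Q_K$ leaves functions of $l$ unchanged. Theorem 6 applies with $\kappa=1$. ∎

ADI use four brands and 30 price vectors, so $J=120$ and their bound is 14,400. With a linked support, Corollary 1 gives four. We cannot check this condition on their data, which are proprietary. Without it, Theorem 3 still applies with $\dim\mathcal N\ge30$, and gives at most 4,005 if $R\ge2$.

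## 6 Concluding remarks

The bounds in Theorems 1–3 cannot be lowered without further information on the model or the data. They also show what it takes to rule out multiple solutions in advance: $\binom{n+1}2$ independent moment conditions with a finite horizon, and restrictions of rank $J-1$ with an infinite one. With only two restrictions, the largest possible multiplicity survives small changes in the data.

These are worst-case results for sophisticated agents. Our examples use weak transition contrasts and, in Theorem 4, one extreme choice probability. They do not show that large identified sets are common in practice, and they do not address sampling precision. In a given stationary application, the identified set can be computed from (8), which is a rectangular two-parameter eigenvalue problem (see Hochstenbach, Košir, and Plestenjak, 2022).

## A Three algebraic lemmas

We use two textbook results on plane curves. Coprime polynomials of degrees $e_1$ and $e_2$ have at most $e_1e_2$ common zeros. An irreducible curve of degree $e$ has at most $\binom{e-1}2$ singular points (Fulton, 1969, Chapter 5).

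**Proof of Lemma 1.** We may take $h$ to be square free. Let $h_i$ be its complex irreducible factors and $e_i$ their degrees. At most $\sum_{i<j}e_ie_j$ points lie on two factors, and at most $\sum_i\binom{e_i-1}2$ are singular on one.

Any other isolated point lies on a single factor $h_i$ and has $\nabla h\ne0$. By the implicit function theorem, it must lie on the boundary $\eta=0$ and have $\partial h/\partial\gamma=0$. It is thus a multiple root of $h_i(\cdot,0)$. This polynomial is not identically zero, because the point is isolated. So it has at most $e_i-1$ multiple roots. The total is at most

$$
\sum_{i<j}e_ie_j+\sum_i\left[\binom{e_i-1}2+e_i-1\right]=\binom{\sum_ie_i}2\le\binom e2.\qquad∎
$$

Let $\mathcal B_d$ denote the space of complex forms of degree $d$ in two variables $(y_1,y_2)$.

**Proof of Lemma 2.** If $\mathbf M$ has rank less than $p$ everywhere, then $Z=U$ has no isolated points. Suppose that it does not. If $\mathbf M$ is square, Lemma 1 applied to $\det\mathbf M$ gives the bound $\binom p2$.

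In general, homogenize the entries of $\mathbf M$ to linear forms in three variables. Write its minors of order $p$ as $hg_i$. Here $h$ is their greatest common divisor, which we can take to be real, and has degree $e$. The $g_i$ are forms of degree $d=p-e$ without a common factor. They have a finite set $Z_0$ of common zeros in the complex projective plane. We claim that

$$
|Z_0|\le\binom{d+1}2.\tag{13}
$$

Choose coordinates such that the line $y_0=0$ misses $Z_0$ and is not contained in $\{h=0\}$. On this line, $\mathbf M$ is a pencil $y_1\mathbf B_1+y_2\mathbf B_2$ whose columns are generically independent. We use Kronecker's canonical form (Gantmacher, 1959, Chapter XII): constant invertible row and column operations make such a pencil block diagonal, with blocks of two kinds.

- There is one square block, possibly empty, with determinant $h_0\not\equiv0$.
- The other blocks have size $(i+1)\times i$, with $i\ge0$, and have $y_1$ on the diagonal and $y_2$ just below it. A block with $i=0$ is a zero row.

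Up to sign, the maximal minors of a block of the second kind are all the monomials of degree $i$. The minors of order $p$ of the canonical form therefore span $h_0\mathcal B_{p-\deg h_0}$. By the Cauchy–Binet formula, the row and column operations do not change this span. The $g_i$ have no common zero on the line, so $h_0$ is proportional to the restriction of $h$. Hence the restrictions of the $g_i$ span $\mathcal B_d$.

If $d=0$, the set $Z_0$ is empty. Otherwise, work in the chart $y_0=1$, which contains $Z_0$. Each monomial of degree $d$ then agrees on $Z_0$ with a polynomial of lower degree. By induction, every polynomial agrees on $Z_0$ with one of degree at most $d-1$. Polynomials interpolate every function on a finite set, so (13) follows.

An isolated point of $Z$ either lies in $Z_0$ or is an isolated point of $\{h=0\}\cap U$. By (13) and Lemma 1, there are at most

$$
\binom{p-e+1}2+\binom e2=\binom{p+1}2-e(p-e+1)
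$$

such points. This is at most $\binom{p+1}2$. Equality requires $e=0$, in which case $Z\subseteq Z_0$ is finite. ∎

**Lemma 3.** Let $V\subseteq\mathcal B_d$ have dimension $\omega\ge1$. Then $\dim(y_1V+y_2V)\ge\omega+1$. Equality implies that $V=h\mathcal B_{\omega-1}$ for a form $h$ of degree $d+1-\omega$.

*Proof.* Take an element of $V$ that contains the highest power of $y_1$ occurring in $V$. Its product with $y_1$ is not in $y_2V$, which gives the inequality.

Let $V'=\{g:y_1g\in V,\ y_2g\in V\}$. Then $y_1V\cap y_2V=y_1y_2V'$, so equality means that $\dim V'=\omega-1$. If $\omega=1$, the conclusion is immediate. Otherwise, $y_1V'+y_2V'\subseteq V$ has dimension at least $\omega$, and thus equals $V$. So equality also holds for $V'$. By induction, $V'=h\mathcal B_{\omega-2}$, and hence $V=h\mathcal B_{\omega-1}$. ∎
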